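# Non-Redundant Subgroup Discovery in Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In subgroup discovery many descriptions select the same subpopulation, and a non-redundant result reports each interesting subpopulation once, by a shortest description. Boley and Grosskreutz compute such a result by storing all $N$ equivalence classes of the search space, where $N$ can be exponential in the size of the data. In linear space they obtain only a logarithmic approximation of the description lengths. We show that exact shortest descriptions can be listed deterministically in space linear in the size of the data and in time $N^{2.87}$, up to a factor polynomial in that size. With larger constant exponents, the same space also suffices for lexicographically ordered output and for pruning by a length limit. The method is a recursion that splits an optimal description according to the number of classes that its parts can generate.

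## 1 Introduction

Subgroup discovery searches a dataset for subpopulations that score highly under a quality function and can be described by a conjunction of constraints. Descriptions that select the same records are equivalent for this purpose, and short ones are preferred. Boley and Grosskreutz [2] therefore posed the following task.

*Problem 1 (*NON-REDUNDANT-SUBGROUP-DISCOVERY*). Given* a dataset, a quality function $q$, and a threshold $q^*$, *list* exactly one description of minimum length from every equivalence class of quality at least $q^*$.

Suppose that there are $m$ records and $n$ attributes, and that $N$ classes survive optimistic estimate pruning. The main theorem of [2] (Theorem 9 there) solves Problem 1 in time $O(Nn^2m^2)$ and space $O(Nnm)$. This space bound can be exponential in the size of the data, and the algorithm ran out of memory on three of the ten datasets tested in [2]. A second algorithm [2, Theorem 7] uses space $O(nm)$, but its descriptions may be too long by a logarithmic factor.

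*Results and Contribution* We show that the exponential memory can be dispensed with while the result stays exact and the time stays polynomial in $N$. Our main result, Theorem 8, solves Problem 1 in space $O(nm)$ and time $O^*(N^{2.87})$, where $O^*$ hides a polynomial in $n$ and $m$. It returns the same representatives as the exact algorithm of [2]. The price of the smaller space is a higher degree in the time bound (Table 1).

| method | lengths | time | space |
|---|---|---|---|
| greedy [2, Theorem 7] | approximate | $O(Nn^2m^2)$ | $O(nm)$ |
| breadth-first [2, Theorem 9] | minimum | $O(Nn^2m^2)$ | $O(Nnm)$ |
| midpoint recursion (see below) | minimum | $O^*(N^{O(\log\log N)})$ | polynomial |
| **Theorem 8** | **minimum** | $O^*(N^{2.87})$ | $O(nm)$ |

**Table 1.** Algorithms for Problem 1

The breadth-first algorithm has two further features: its output is sorted, and it can discard all classes that have no description within a given length limit. Theorem 11 provides both in space $O(nm)$ and in time polynomial in $n$, $m$, and the number of remaining classes.

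*Prior Work* Later algorithms for minimum generators of closed sets, by Knauer and Nisse [6] and by Makhalova et al. [7], also store the classes they have found. Grosskreutz and Paurat [4] save memory for the different task of finding the top-$k$ relevant subgroups. Soulet and Rioult [11] list all inclusion-minimal descriptions with polynomial delay and space, but the number of these is not polynomially bounded in $N$ (Section 3).

Finding one minimum representative is a set cover problem on at most $m$ elements. In polynomial space it can be solved in time $O^*(2^m)$ by inclusion–exclusion [1]. For weighted covers, Cygan et al. [3] use the divide and conquer method of Gurevich and Shelah [5], and Meng and Tupker [9] recently brought the base of the exponential below four. These bounds are exponential in $m$ even when $N$ is small.

A bound in terms of $N$ follows from Savitch's midpoint recursion [10]. The subsets of a minimum representative are pairwise inequivalent, so its length is at most $\log_2N$. Halving the length, with $N$ candidate midpoints on every level, gives time $O^*(N^{O(\log\log N)})$. We know of no earlier exact algorithm with polynomial space and time $O^*(N^{O(1)})$.

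We take the scheme of guessing a split and solving both sides in turn from [3, 5, 10]. The idea that parts of a canonical optimum are again canonical appears in [2, Lemma 8] and in [9]. Our contribution is the counting argument of Lemmas 4 and 9, which makes the logarithm of the number of candidate splits decrease geometrically along the recursion, together with the amortization of Section 5.

## 2 Basic Definitions

*Subgroup Descriptions* A **constraint** is an expression $(A_i=x)$, where $A_i$ is an attribute and $x$ is a value that it takes in the data. The constraints form an ordered set $\boldsymbol C=\{c_1,c_2,\dots\}$ of size at most $nm$. We put $p=\max\{2,|\boldsymbol C|\}$.

A **description** is a set $H\subseteq\boldsymbol C$, and its **extension** consists of the records that satisfy all its constraints. We identify records with their indices and write $\overline H$ for the complement of the extension, abbreviating $\overline{\{c\}}$ to $\overline c$. Thus $\overline{G\cup H}=\overline G\cup\overline H$. Two descriptions are **equivalent** if $\overline G=\overline H$. The equivalence class $[H]$ has the greatest element $\sigma(H)=\{c\in\boldsymbol C:\overline c\subseteq\overline H\}$.

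*Subgroup Quality* We are given a quality function $q$, an optimistic estimator $\hat q\ge q$, and a threshold $q^*$. As in [2], both functions depend only on the extension, and the **search space** $\mathcal S=\{H:\hat q(H)\ge q^*\}$ is closed under taking subsets. It consists of $N$ classes, and we assume $N\geq1$. A class $[H]$ is **interesting** if $q(H)\ge q^*$.

Space is measured in words of length logarithmic in the input size, and output is not stored. We assume that $q$ and $\hat q$ can be evaluated in time and space $O(nm)$. The closed set miner LCM [12] then lists $\sigma(H)$ once for every class of $\mathcal S$ in time $O(Nn^2m^2)$ and space $O(nm)$ [2, Section 5].

*Canonical Covers* Define the weight
$$\omega(G)=\sum_{c_i\in G}\left(2^{p+1}+2^i\right),$$
and write $G\prec G'$ if $\omega(G)<\omega(G')$. This is the **lexicographical order** of [2]: shorter descriptions come first, and ties are decided by the largest element of the symmetric difference.

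A description $G$ **covers** a set $Y$ of records if $Y\subseteq\overline G$. If some subset of $C\subseteq\boldsymbol C$ covers $Y$, we denote the $\prec$-least one by $\kappa(Y,C)$. The **canonical minimum representative** of $[H]$ is its $\prec$-least member,
$$\mu(H)=\kappa(\overline H,\sigma(H)).$$

**Lemma 1** *Let $G=\kappa(Y,C)$, $F\subseteq G$, and $F\subseteq C'\subseteq C$. Then $F=\kappa(Y\setminus\overline{G\setminus F},\,C')$.*

*Proof.* The set $F$ covers $Y\setminus\overline{G\setminus F}$. If some $F'\subseteq C'$ with $F'\prec F$ did so too, then $(G\setminus F)\cup F'$ would cover $Y$ with smaller weight than $G$. □

## 3 Contexts and Fibres

In this section we develop the counting argument behind the recursion. First we show why it does not suffice to list all inclusion-minimal descriptions and keep the best ones.

**Construction 1** *For even $r$, take records $D_0,\dots,D_r$ and one binary attribute for each pair $\{i,j\}\subseteq\{1,\dots,r\}$. This attribute is $0$ on $D_i$ and $D_j$, and $1$ on all other records.*

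There are at most $2^{r+1}$ classes. The minimum descriptions of the extension $\{D_0\}$ correspond to the perfect matchings on $\{1,\dots,r\}$. Their number is $2^{\Omega(r\log r)}$, which exceeds every polynomial in $N$, $n$, and $m$. We therefore search among sets of records.

**Definition 1 (Context).** *A **context** is a pair $(Z,C)$ of a set of records and a set of constraints. Its family of **unions** is*
$$\mathcal U(Z,C)=\{\overline G\cap Z:G\subseteq C\}.$$
*Within this context, for $X\subseteq Z$ we write $C[X]=\{c\in C:\overline c\cap Z\subseteq X\}$.*

Let $\mathcal T=\{\overline H:H\in\mathcal S\}$, so that $|\mathcal T|=N$. Let $N_H$ be the number of classes whose extension contains that of $H$.

**Lemma 2** *For every description $H$ we have $|\mathcal U(\overline H,\sigma(H))|=N_H$. If $H\in\mathcal S$, then $\mathcal U(\overline H,\sigma(H))=\{W\in\mathcal T:W\subseteq\overline H\}$.*

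*Proof.* We have $G\subseteq\sigma(H)$ if and only if $\overline G\subseteq\overline H$. If $H\in\mathcal S$, then $\sigma(H)$ and all its subsets belong to $\mathcal S$. □

Unions can be listed by a standard backtracking method, used for instance by Mary and Strozecki [8].

**Lemma 3** *For disjoint $P,Q\subseteq Z$, the sets $W\in\mathcal U(Z,C)$ with $P\subseteq W$ and $W\cap Q=\emptyset$ can be listed with polynomial delay. Between outputs only the last listed set has to be kept.*

*Proof.* Such a set exists if and only if $\{c\in C:\overline c\cap Q=\emptyset\}$ covers $P$. Order the solutions by their incidence vectors. By fixing records one at a time, $O(m)$ tests of this kind find the first solution or the successor of a given one. □

**Definition 2 (Fibre).** *Let $(Z,C)$ be a context and $X\subseteq V\subseteq Z$. The **fibre** of $V$ over $X$ is*
$$\{W\in\mathcal U(Z,C):W\cup X=V\},$$
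*and $f_X(V)$ is its size. The set $V$ is **$(X,u)$-heavy** if $f_X(V)\ge2^u$.*

The fibres over $X$ partition $\mathcal U(Z,C)$. Hence, if there are fewer than $2^v$ unions, fewer than $2^{v-u}$ sets are $(X,u)$-heavy. Lemma 3 lists a fibre when we take $P=V\setminus X$ and $Q=Z\setminus V$. It also lists the sets with non-empty fibre, since these are the sets $X\cup W$ with $W\in\mathcal U(Z\setminus X,C)$.

For $G\subseteq C$ put
$$a(X,G)=|\mathcal U(Z\setminus\overline G,\;C[X])|.$$
Suppose that the first part of a cover accounts for $X$ and that its second part is $G$. Then $a(X,G)$ is the size of the context in which the first part can be recovered once $G$ is known. The next lemma says that if this context is large, the search for $G$ can be confined to few sets.

**Lemma 4** *Let $X\subseteq Z$ and $F\subseteq G\subseteq C$. Then $f_X\big(X\cup(\overline F\cap Z)\big)\ge a(X,G)$.*

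*Proof.* For $J\subseteq C[X]$ let $W_J=\overline{J\cup F}\cap Z$. Since $\overline J\cap Z\subseteq X$, the union $W_J$ lies in the fibre of $X\cup(\overline F\cap Z)$. Since $\overline F\subseteq\overline G$, we have
$$W_J\setminus\overline G=\overline J\cap(Z\setminus\overline G).$$
The right side takes $a(X,G)$ different values as $J$ varies, so $W_J$ takes at least as many. □

## 4 Recursive Minimum Representative Construction

In this section we compute the representative of a single class. Algorithm 1 searches for $G=\kappa(Z\setminus X,C)$. It is given an upper bound $2^v$ on the number of unions and a lower bound $2^u$ on $a(X,G)$, and every recursive call narrows the gap $v-u$. The symbol $\bot$ denotes failure and comes after all descriptions in the order $\prec$.

---

**Algorithm 1** $\mathrm{Cover}_\theta(Z,C,X,u,v)$

Require: context $(Z,C)$, set $X\subseteq Z$, integers $0\le u<v\le m+1$, ratio $\theta\in\{0.536,\,0.618\}$

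Output: a subset of $C$ that covers $Z\setminus X$, or $\bot$

1. **if** $f_X(Z)<2^u$ **then return** $\bot$
2. **if** $X=Z$ **then return** $\emptyset$
3. **if** $v-u=1$ or $|\mathcal U(Z,C)|\ge2^v$ **then return** $\bot$
4. $w\leftarrow u+\lfloor\theta(v-u)\rfloor$
5. $B\leftarrow\min_\prec\{\mathrm{Cover}_\theta(Z,C,X,w,v),\ \mathrm{Cover}_{0.618}(Z,C,X,u,w)\}$
6. **for all** pairs $(X',X'')$ of $(X,u)$-heavy sets with $X''=X'\cup(\overline g\cap Z)$ for some $g\in C$, taking the least such $g$, **do**
7. &emsp; $G''\leftarrow\mathrm{Cover}_\theta(Z,C,X'',w,v)$
8. &emsp; **if** $G''\ne\bot$ **then**
9. &emsp;&emsp; $Z'\leftarrow Z\setminus\overline{G''\cup\{g\}}$
10. &emsp;&emsp; $G'\leftarrow\mathrm{Cover}_{0.618}(Z',C[X'],X\cap Z',u,w)$
11. &emsp;&emsp; **if** $G'\ne\bot$ **then** $B\leftarrow\min_\prec\{B,\ G'\cup\{g\}\cup G''\}$
12. **return** $B$

---

We call the recursive calls with bounds $(w,v)$ **upper calls** and those with bounds $(u,w)$ **lower calls**. Throughout, write $d=v-u$, $d'=w-u$, and $d''=v-w$. For $d\ge2$ we have $d''\le\lceil d/2\rceil$, and
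$$1\le d',d''\le 2d/3,\qquad d'\le\theta d,\qquad d''\le(1-\theta)d+1. \tag{1}$$

**Lemma 5** *Algorithm 1 returns $\bot$ or a subset of $C$ that covers $Z\setminus X$. If $G=\kappa(Z\setminus X,C)$ exists and*
$$a(X,G)\ge2^u\qquad\text{and}\qquad|\mathcal U(Z,C)|<2^v, \tag{2}$$
*then it returns $G$.*

*Proof.* We use induction on $d$. The first claim is clear for lines 2 and 5. In line 11, $G'$ covers $Z'\setminus X$ and $G''\cup\{g\}$ covers $Z\setminus Z'$. For the second claim it therefore suffices to show that $G$ is among the candidates.

Write $G=\{g_1,\dots,g_k\}$ and $G_{\le i}=\{g_1,\dots,g_i\}$, and define $G_{<i}$, $G_{\ge i}$, and $G_{>i}$ accordingly. For $0\le i\le k$ put
$$X_i=X\cup(\overline{G_{\le i}}\cap Z),\qquad a_i=a(X_i,G_{>i}).$$
Then $X_0=X$, $X_k=Z$, $a_0=a(X,G)$, and $a_k=|\mathcal U(Z,C)|$.

By Lemma 4 every $X_i$ is $(X,u)$-heavy. In particular, the call passes line 1. If $X=Z$, then $G=\emptyset$ is returned. Otherwise $X$ and $Z$ are distinct heavy sets, so $2^{u+1}\le|\mathcal U(Z,C)|<2^v$ and the call passes line 3.

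If $a_0\ge2^w$, the upper call in line 5 satisfies (2) and returns $G$. If $a_k<2^w$, the lower call in line 5 does. In the remaining case there is an index $i\geq1$ with
$$a_{i-1}<2^w\le a_i.$$
The loop considers the pair $(X',X'')=(X_{i-1},X_i)$. It chooses $g=g_i$, because a smaller constraint leading from $X_{i-1}$ to $X_i$ could replace $g_i$ in $G$.

By Lemma 1, $\kappa(Z\setminus X_i,C)=G_{>i}$. As $a_i\ge2^w$, the call in line 7 satisfies (2), and so $G''=G_{>i}$.

The call in line 10 thus has the context $Z'=Z\setminus\overline{G_{\ge i}}$, $C'=C[X_{i-1}]$. We check the hypotheses for it.

- Since $G_{<i}\subseteq C'$, Lemma 1 gives $\kappa(Z'\setminus X,C')=G_{<i}$.
- The context has $a_{i-1}<2^w$ unions.
- We have $Z'\setminus\overline{G_{<i}}=Z\setminus\overline G$. Moreover, the set $C'[X\cap Z']$, formed in the new context, contains $C[X]$. Hence the value of $a(X\cap Z',G_{<i})$ in the new context is at least $a_0\ge2^u$.

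It follows that $G'=G_{<i}$, and line 11 considers $G$. □

The loop in line 6 has fewer than $2^d$ choices for $X'$. For each of them there are at most
$$\pi(d)=\min\{p,2^d\}$$
choices for $X''$. The following lemma bounds the accumulated effect of this second factor.

**Lemma 6** *Let $b\ge1$ and $\varepsilon>0$ be constants. Suppose that $\tau(1)\le b$ and that*
$$\tau(d)\le b\,\pi(d)^b\max\{\tau(e):1\le e\le2d/3\}\qquad\text{for }d\ge2.$$
*Then $\tau(d)\le2^{\varepsilon d}p^{O(1)}$.*

*Proof.* Since $\pi(d)\ge2$, we have $b\le\pi(d)^b$. Unrolling the recurrence gives, for every positive integer $t$,
$$\tau(d)\le b\prod_{j\ge0}\min\{p,2^{(2/3)^jd}\}^{2b}\le b\left(p^t\,2^{3(2/3)^td}\right)^{2b}.$$
Choose $t$ with $6b(2/3)^t\le\varepsilon$. □

**Theorem 7** *Given a description $H$, the representative $\mu(H)$ can be computed in time $O^*(N_H^{2.62})$ and space $O(nm)$.*

*Proof.* Compute $N_H\le2^m$ by Lemmas 2 and 3, set $v=\lfloor\log_2N_H\rfloor+1$, and call $\mathrm{Cover}_{0.618}(\overline H,\sigma(H),\emptyset,0,v)$. Every context has at least one union, so (2) holds and the result is $\mu(H)$.

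Apart from shared scratch space, an active call stores a constant number of counters and of sets of records or constraints. These take $O(nm)$ bits. By (1) the recursion depth is $O(\log(m+1))$, so $O(nm)$ words suffice.

We measure time in **units**, where a unit is a sufficiently large fixed polynomial in $nm$. Every comparison of a cardinality with a threshold is done by Lemma 3 and stops at the threshold. Line 1 then takes at most $1+\min\{2^u,f_X(Z)\}$ units.

The remaining work of a call, without its recursive calls, takes at most $2^v$ units. Indeed, line 3 lists at most $2^v$ unions. After it, the heavy sets $X'$ are found one at a time by listing every fibre once. For each of these fewer than $2^d$ sets, at most $p$ candidates $X''$ are tested, each by listing at most $2^u$ unions.

Let $T(u,v)$ be the largest cost of any call with ratio $0.618$ and bounds $(u,v)$, whether or not it satisfies (2). Then $T(u,u+1)\le2^{u+2}$. Including line 5, there are at most $2^d\pi(d)$ recursive calls of each kind, so for $d\ge2$
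$$T(u,v)\le2^{v+1}+2^d\pi(d)\big(T(w,v)+T(u,w)\big).$$
Put $\gamma=2.619$. Let $\tau(d)$ be the least number $\ge1$ such that $T(u,u+d)\le\tau(d)2^{u+\gamma d}$ for all admissible $u$. By (1),
$$\begin{aligned}
d+w+\gamma d''&=u+2d+1.619\,d''\le u+2d+1.619\,(0.382\,d+1)\le u+\gamma d+2,\\
d+u+\gamma d'&\le u+(1+0.618\,\gamma)\,d\le u+\gamma d.
\end{aligned}$$
Consequently $\tau(1)=1$ and
$$\tau(d)\le2+\pi(d)\big(4\tau(d'')+\tau(d')\big). \tag{3}$$
Lemma 6 with $\varepsilon=0.001$ gives $T(0,v)=O^*(2^{2.62v})$, and $2^v\le2N_H$. □

## 5 Closure System Traversal and Amortization

Applying Theorem 7 to every interesting class already solves Problem 1 in time $O^*(N^{3.62})$. In this section we obtain a better bound from the observation that a fixed set $X$ lets only few classes pass line 1. This is the purpose of the second ratio in Algorithm 1.

**Theorem 8** *There is a deterministic algorithm that lists $\mu(H)$ exactly once for every interesting class $[H]$, and nothing else, in time $O^*(N^{2.87})$ and space $O(nm)$.*

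*Proof.* Run LCM once to determine $N$, and set $v=\lfloor\log_2N\rfloor+1$. Run it again, and for every interesting class $[H]$ print
$$\mathrm{Cover}_{0.536}(\overline H,\sigma(H),\emptyset,0,v).$$
By Lemmas 2 and 5 this is $\mu(H)$. The space bound follows as in Theorem 7.

For the time bound, call the sets $Z=\overline H\in\mathcal T$ **targets**, and write $C_Z=\sigma(H)$. By Lemma 2, for $X\subseteq V\subseteq Z$ the fibre of $V$ over $X$ in the context $(Z,C_Z)$ is
$$\{W\in\mathcal T:W\cup X=V\}.$$
This family does not depend on $Z$. Thus, for fixed $X$ and $u$, fewer than $2^{v-u}$ sets are $(X,u)$-heavy in all these contexts together.

Let $L(u)$ be the maximum, over all $X$, of the total cost of the calls $\mathrm{Cover}_{0.536}(Z,C_Z,X,u,v)$ for all targets $Z\supseteq X$. We fix $X$ and divide this cost into three parts.

(i) *Non-recursive work.* Line 1 takes at most $\sum_Z(1+f_X(Z))\le2N$ units. Fewer than $2^d$ targets pass it, and each of them uses at most $2^v$ further units. The total is at most $2^{v+d+1}$.

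(ii) *Upper calls.* Every pair in line 6, for any target, consists of two $(X,u)$-heavy sets with $X''=X'\cup\overline g$ for some $g\in\boldsymbol C$. So at most $(2^d-1)\pi(d)$ different pairs occur. Each target treats each pair at most once. Hence the upper calls belonging to one pair cost at most $L(w)$ in total, and so do those of line 5. The total is at most $2^d\pi(d)L(w)$.

(iii) *Lower calls.* For a fixed pair, a target reaches line 10 only if its upper call passed line 1, that is, only if it is $(X'',w)$-heavy. There are fewer than $2^{d''}$ such targets. Line 5 adds fewer than $2^d$ lower calls. The total cost is at most $2^{d+d''+1}\pi(d)T(u,w)$.

For $d=1$ only part (i) occurs. For $d\ge2$ we obtain
$$L(u)\le2^{u+2d+1}+2^d\pi(d)L(w)+2^{d+d''+1}\pi(d)T(u,w).$$
Put $\delta=2.868$. By (1) with $\theta=0.536$,
$$\begin{aligned}
d+w+\delta d''&=u+2d+1.868\,d''\le u+2d+1.868\,(0.464\,d+1)\le u+\delta d+2,\\
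d+d''+u+\gamma d'&=u+2d+1.619\,d'\le u+(2+1.619\cdot0.536)\,d\le u+\delta d.
\end{aligned}$$
For $1\le d\le v$ define $\lambda(d)=\max\{\tau(d),\,L(v-d)/2^{v-d+\delta d}\}$. These inequalities and (3) give $\lambda(1)\le2$ and
$$\lambda(d)\le8\,\pi(d)\max\{\lambda(e):1\le e\le2d/3\}\qquad\text{for }d\ge2.$$
Lemma 6 with $\varepsilon=0.002$ yields $L(0)=O^*(2^{2.87v})$. This bounds the cost of all calls made by the algorithm, and $2^v\le2N$. □

When few classes are interesting, it can be better to apply Theorem 7 to each of them. The traversal then takes time $O(Nn^2m^2)$, and each reported class adds $O^*(N_H^{2.62})$.

## 6 Length Limits and Lexicographical Order

Let $N_l$ be the number of classes of $\mathcal S$ that have a description of length at most $l$. This number can be far smaller than $N$. Algorithm 1 cannot profit from that, because Lemma 3 lists unions regardless of length. In this section we replace the listing of unions by a search through descriptions that cannot be improved locally.

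For a context $(Z,C)$ let
$$\mathcal U_k(Z,C)=\{\overline G\cap Z:G\subseteq C,\ |G|\le k\}.$$

**Definition 3 (Private Context).** *Let $F\subseteq G\subseteq C$. The **private context** of $F$ in $G$ is given by*
$$Z_F=(\overline F\cap Z)\setminus\overline{G\setminus F},\qquad C_F=C[\overline F\cap Z].$$
*We write $s(F)=|\mathcal U_{|F|}(Z_F,C_F)|$.*

Note that $F\subseteq C_F$, that $F$ covers $Z_F$, and that $s(\emptyset)=1$.

**Lemma 9** *If $G\subseteq C$ is the disjoint union of $F$ and $F'$, and $|G|\le k$, then $s(F)\,s(F')\le|\mathcal U_k(Z,C)|$.*

*Proof.* Take $J\subseteq C_F$ and $J'\subseteq C_{F'}$ with $|J|\le|F|$ and $|J'|\le|F'|$. Then $W=\overline{J\cup J'}\cap Z$ belongs to $\mathcal U_k(Z,C)$. The set $\overline{J'}$ is disjoint from $Z_F$, and $\overline J$ is disjoint from $Z_{F'}$. Hence $W$ determines both $\overline J\cap Z_F=W\cap Z_F$ and $\overline{J'}\cap Z_{F'}=W\cap Z_{F'}$. □

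In Algorithm 2, prefixes and suffixes of a description refer to the order of the constraints.

---

**Algorithm 2** $\mathrm{Search}(Z,C,k,d)$

Require: context $(Z,C)$, integers $k\ge0$ and $1\le d\le m+1$

Output: $\kappa(Z,C)$ or $\bot$

1. **if** $Z=\emptyset$ **then return** $\emptyset$
2. **if** $k=0$ or $d=1$ **then return** $\bot$
3. among constraints $c\in C$ with the same set $\overline c\cap Z$, **keep** only the least
4. **if** $|C|\ge2^d$ **then return** $\bot$
5. **traverse** the subsets of $C$ of size at most $k$ depth-first from $\emptyset$, where the parent of $G$ is $G\setminus\{\max G\}$; at each visited set $G$:
6. &emsp; **if** $\mathrm{Search}(Z_F,C_F,|F|,\lceil d/2\rceil)\prec F$ for some non-empty prefix or suffix $F$ of $G$ **then** skip the descendants of $G$ **else** accept $G$
7. &emsp; **if** more than $4^d\pi(d)$ sets have been accepted **then return** $\bot$
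8. **return** the $\prec$-least accepted set that covers $Z$, or $\bot$ if there is none

---

**Lemma 10** *Algorithm 2 returns $\kappa(Z,C)$ or $\bot$. It returns $\kappa(Z,C)$ if this cover exists, has size at most $k$, and $|\mathcal U_k(Z,C)|<2^d$. For every fixed $\varepsilon>0$ it runs in time $O^*(2^{(4+\varepsilon)d})$ and space $O(nm)$.*

*Proof.* We prove the first two claims by induction on $d$. If $k=0$ or $d=1$, the hypotheses of the second claim force $Z=\emptyset$, so lines 1 and 2 are correct. Line 3 changes neither $\kappa(Z,C)$ nor $\mathcal U_k(Z,C)$.

If there is no cover of size at most $k$, the result is $\bot$. Otherwise let $G^*=\kappa(Z,C)$. Suppose that a prefix $G$ of $G^*$ fails the test in line 6. Then there are $F\subseteq G$ and a cover $F'\subseteq C_F$ of $Z_F$ with $F'\prec F$. The set $(G\setminus F)\cup F'$ covers $\overline G\cap Z$. Hence $(G^*\setminus F)\cup F'$ covers $Z$ with smaller weight than $G^*$, which is impossible. So every completed traversal accepts and returns $G^*$. This proves the first claim.

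Now assume also that $|\mathcal U_k(Z,C)|<2^d$. After line 3 we have $|C|\le|\mathcal U_k(Z,C)|$, so the call passes line 4. It remains to show that it does not stop in line 7.

Let $G=\{g_1<\dots<g_j\}$ be a non-empty accepted set, and put $e=\lceil d/2\rceil$. Choose the largest $i\in\{1,\dots,j\}$ with $s(G_{<i})<2^e$. Then also $s(G_{>i})<2^e$. This is trivial for $i=j$, and otherwise it follows from $s(G_{\le i})\ge2^e$ and Lemma 9.

Let $F$ be $G_{<i}$ or $G_{>i}$. If $F$ is non-empty, its call in line 6 returned $\kappa(Z_F,C_F)$ by induction. Since $G$ was accepted, $F=\kappa(Z_F,C_F)$. This equation holds for empty $F$ as well. Both private contexts, and therefore $G$ itself, are determined by the triple
$$\big(\overline{G_{<i}}\cap Z,\ g_i,\ \overline{G_{>i}}\cap Z\big)\in\mathcal U_k(Z,C)\times C\times\mathcal U_k(Z,C).$$
Thus at most $1+(2^d-1)^2\pi(d)\le4^d\pi(d)$ sets are accepted. This proves the second claim.

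On any input, line 4 ensures $|C|\le\pi(d)$. The traversal therefore visits at most $1+4^d\pi(d)^2$ sets and makes at most $2\pi(d)$ calls at each. The worst-case cost $M(d)\geq1$, in units, satisfies $M(1)=1$ and
$$M(d)\le7\cdot4^d\pi(d)^3M(\lceil d/2\rceil).$$
Since $16^{\lceil d/2\rceil}\le4^{d+1}$, Lemma 6 applies to $M(d)/16^d$ and gives the time bound. A call stores its context, its current set, its best cover, and counters. These take $O(nm)$ bits, and the recursion depth is $O(\log(m+1))$. □

**Theorem 11** *Fix $\varepsilon>0$. Given a length limit $l$, the representatives $\mu(H)$ of the interesting classes with $|\mu(H)|\le l$ can be listed in lexicographical order, each once, in time $O^*(N_l^{5+\varepsilon})$ and space $O(nm)$. Without a length limit, lexicographical listing is possible in time $O^*(N^{3.62})$ and the same space.*

*Proof.* Let $G\in\mathcal S$ with $|G|\le l$. All subsets of $\sigma(G)$ lie in $\mathcal S$, so $|\mathcal U_{|G|}(\overline G,\sigma(G))|\le N_l$. Call $\mathrm{Search}(\overline G,\sigma(G),|G|,d)$ for $d=1,2,\dots$ until the result differs from $\bot$. By Lemma 10 this result is $\mu(G)$, and it is found at the latest for $d=\lfloor\log_2N_l\rfloor+1$. Hence we can test whether $G=\mu(G)$ in time $O^*(N_l^{4+\varepsilon})$, without knowing $N_l$.

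Deleting the least constraint from a non-empty canonical minimum representative leaves a canonical minimum representative [2, Lemma 8]. The $N_l$ such representatives in $\mathcal S$ of length at most $l$ therefore form a tree rooted at $\emptyset$. The children of a node are found with at most $p$ evaluations of $\hat q$ and at most $p$ of the above tests. A depth-first traversal only has to store its current description.

Visit children in increasing order of the added constraint. Nodes of equal depth are then met in the order $\prec$, because along every path the constraints are added in decreasing order. For $j=0,\dots,\min\{l,p\}$, traverse the tree once and print the interesting nodes of depth $j$. This takes $O(p^2N_l)$ tests, which proves the first statement. For the second, take $l=p$ and perform the tests by Theorem 7, using $N_G\le N$. □

## 7 Conclusion

*Discussion* Exact minimum representatives, ordered output, and pruning by length are all possible in space linear in the data and in time polynomial in the size of the data and of the search space. These are worst-case guarantees. The polynomial factors produced by Lemma 6 have large degree, and we report no experiments. When the classes fit into memory, the algorithm of [2] has the better time bound.

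The proofs of Theorems 7 and 8 use only that $\omega$ is additive, positive on constraints, and injective on descriptions. They therefore also apply to arbitrary positive integer costs, with lexicographical tie-breaking. In particular, a weighted set cover instance whose sets have $U$ distinct unions can be solved in polynomial space and in time $U^{2.62}$ times a polynomial in the input length.

*Future Work* We do not know whether Problem 1 can be solved in time $O^*(N)$ and polynomial space. A more modest goal is the exponent $2$ in Theorem 7. Our analysis loses against this value because recognizing a heavy set requires listing $2^u$ members of its fibre, so a cheaper test for heaviness is a natural next step.
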